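# Genericity for Sets of Strong Slater Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Slater point of a linear semi-infinite system need not be a strong Slater point, and the set of strong Slater points need not be evenly convex. We ask whether these two phenomena are exceptional, in the sense of Baire category, under uniform perturbations of the coefficients. For systems in $\mathbb R^n$ with a fixed infinite index set, the first is exceptional if and only if $n=1$, and the second if and only if $n\le 2$. We then fix the domain of the system, that is, the set of points which violate it by a bounded amount. For a semialgebraic domain, all Slater points of a generic system are strong exactly when the domain has finitely many faces, and the set of strong Slater points is generically evenly convex exactly when all but finitely many faces are exposed points. For an arbitrary domain in the plane, the first property is generic exactly when the extreme points of the domain form a countable union of sets with uniformly porous projections. When one of these criteria is violated, the corresponding property fails on a non-empty open set of systems.

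**Keywords** Strong Slater point · Linear inequality system · Even convexity · Baire category · Porosity

**Mathematics Subject Classification (2010)** 52A20 · 90C34 · 54E52

## 1 Introduction

Let $T$ be an infinite set, and consider the linear inequality system in $\mathbb R^n$

$$\sigma:=\{\langle a_t,x\rangle\le b_t,\ t\in T\}.\tag{1}$$

Its *Slater points* satisfy every inequality strictly, and its *strong Slater points* do so with slacks bounded away from zero. We write $F$, $F_S$ and $F_{SS}$ for the sets of solutions, Slater points and strong Slater points. The set $F_S$ is *evenly convex*, that is, an intersection of open halfspaces (see [3]). Hence the evenly convex hull of $F_{SS}$ satisfies

$$F_{SS}\subset\operatorname{eco}F_{SS}\subset F_S.\tag{2}$$

These three sets coincide when $T$ is compact and the coefficients are continuous in $t$ (see [4, Theorem 6.9]). Rodríguez and Vicente-Pérez [9] studied $F_{SS}$ for arbitrary coefficients. Their Examples 2.4 and 2.2 show, respectively, that the first and the second inclusion in Eq. 2 can be strict.

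The usual framework for the stability of such systems is the space of all systems indexed by $T$, with the topology of uniform convergence of the coefficients. In this space, Goberna, López and Todorov [5] showed that $F_{SS}\ne\emptyset$ is equivalent to several stability properties of a consistent system. They also proved in [6] that strong uniqueness of the optimal solution is generic among solvable problems whose vectors $a_t$ are bounded. For conic programs, Dür, Jargalsaikhan and Still [2] studied the generic existence of a Slater point. These results do not compare the sets in Eq. 2.

The purpose of this paper is to decide whether strict inclusions in Eq. 2 can be removed by arbitrarily small perturbations. To our knowledge, this question has not been considered before. We prove that $F_{SS}=F_S$ is generic only for $n=1$, whereas $F_{SS}$ is generically evenly convex exactly for $n\le2$.

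Both thresholds are explained by the *domain* of $\sigma$,

$$\Omega(\sigma):=\Big\{x\in\mathbb R^n:\ \sup_{t\in T}\,(\langle a_t,x\rangle-b_t)<+\infty\Big\},$$

a convex set which bounded perturbations leave unchanged. Among the systems with a given semialgebraic domain $\Omega$, the answer in every dimension is as follows.

| Equality | It is generic if and only if |
|---|---|
| $F_{SS}=F_S$ | $\Omega$ has finitely many faces |
| $\operatorname{eco}F_{SS}=F_S$ | $\Omega$ has finitely many exposed faces |
| $F_{SS}=\operatorname{eco}F_{SS}$ | all but finitely many faces of $\Omega$ are exposed points |

For general domains, one might expect the same criteria with "countably" in place of "finitely". These conditions are sufficient, but the first two are not necessary. In the plane we obtain the exact criterion for every domain, and it is a porosity condition on the extreme points.

Section 2 collects the basic facts on the domain. Section 3 gives sufficient conditions for the generic equalities. In Section 4 we construct open sets of systems with strict inclusions and prove the criteria in the table. Section 5 treats arbitrary planar domains and derives the dimension thresholds.

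## 2 The Domain of a System

We first fix the notation. The Euclidean norm is $\|\cdot\|$ and $B(x,r)$ is an open ball. The symbols $\operatorname{conv}$, $\operatorname{aff}$, $\operatorname{cl}$, $\operatorname{bd}$ and $\operatorname{rint}$ stand for convex hull, affine hull, closure, boundary and relative interior. Countable sets may be finite. By the definition of the evenly convex hull,

$$z\notin\operatorname{eco}X\iff\text{there is }u\in\mathbb R^n\text{ with }\langle u,x-z\rangle<0\text{ for all }x\in X.\tag{3}$$

Let $\Omega$ be a non-empty convex set, not necessarily closed. Its faces are understood as in [7, Section 18]. We count only the non-empty ones, and regard $\Omega$ itself as an exposed face. Extreme and exposed points are identified with singleton faces. Each $x\in\Omega$ lies in the relative interior of exactly one face, namely

$$\Phi(x):=\{y\in\Omega:\ x+s(x-y)\in\Omega\text{ for some }s>0\}.$$

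If $N_\Omega(x)$ denotes the normal cone, the smallest exposed face containing $x$ is

$$\Psi(x):=\{y\in\Omega:\ \langle u,y-x\rangle=0\text{ for all }u\in N_\Omega(x)\},$$

and every $u\in\operatorname{rint}N_\Omega(x)$ exposes it.

To the system in Eq. 1 we associate the functions $\ell_t(x):=\langle a_t,x\rangle-b_t$ and $f:=\sup_{t\in T}\ell_t$. Thus $f$ is convex and lower semicontinuous, $\Omega(\sigma)=\operatorname{dom}f$, $F=\{f\le0\}$ and $F_{SS}=\{f<0\}$. Moreover,

$$z\in F_S\setminus F_{SS}\iff f(z)=0\text{ and the supremum defining }f(z)\text{ is not attained.}\tag{4}$$

The objects associated to a system $\sigma'$ carry a prime, and similarly for $\tilde\sigma$.

Let $\Theta$ be the set of all systems in $\mathbb R^n$ indexed by the fixed infinite set $T$, with the complete extended metric

$$d(\sigma,\sigma'):=\sup_{t\in T}\max\{\|a_t-a_t'\|,|b_t-b_t'|\}.$$

Since $|\ell_t(x)-\ell'_t(x)|\le d(\sigma,\sigma')(1+\|x\|)$, systems at finite distance have the same domain. Therefore $\Theta$ is partitioned into the open and closed sets

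$$\Theta_\Omega:=\{\sigma\in\Theta:\ \Omega(\sigma)=\Omega\}.$$

A property is *generic* in one of these spaces if it holds on a countable intersection of dense open subsets. It then holds on a dense set, by Baire's theorem. A property is generic in $\Theta$ if and only if it is generic in each $\Theta_\Omega$.

All the sets in Eq. 2 are empty on $\Theta_\emptyset$. From now on, a *domain* is a non-empty set $\Omega$ with $\Theta_\Omega\ne\emptyset$. An *exhaustion* of $\Omega$ is an increasing sequence $(K_k)$ of non-empty compact convex sets with union $\Omega$. Every non-empty convex set which is a countable union of compact sets has an exhaustion, and $K_1$ can be chosen to contain any given compact subset.

The next three lemmas use standard arguments of convex analysis.

**Lemma 2.1** *If $(K_k)$ is an exhaustion of $\Omega$, there is a countable family of affine functions, all at most $-2$ on $K_1$, whose supremum has effective domain $\Omega$. The domains are exactly the non-empty convex sets which are countable unions of compact sets.*

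*Proof* Put $w_k:=k(1+\max_{x\in K_k}\|x\|)$ and $\varphi(x):=\inf\{w_k: x\in K_k\}$. The non-empty sublevel sets of $\varphi$ are the sets $K_k$, and $\varphi(x)\ge k\|x\|$ outside $K_k$. Thus $\varphi$ is proper, lower semicontinuous and of superlinear growth. By [8, Corollary 3.47], the convex hull of such a function is proper and lower semicontinuous, with effective domain $\operatorname{conv}\operatorname{dom}\varphi=\Omega$.

Hence $\operatorname{conv}\varphi-w_1-2$ is the supremum of its affine minorants. Countably many of them suffice, by the Lindelöf property of the complement of its epigraph. Conversely, $\Omega(\sigma)$ is the union of the compact sets $\{x: f(x)\le k,\ \|x\|\le k\}$. □

In particular, every non-empty convex semialgebraic set is a domain.

**Lemma 2.2** *Let $\sigma\in\Theta_\Omega$, $f(z)=0$ and $\partial f(z)=\emptyset$. Then $z\in\operatorname{eco}F_{SS}$ if and only if $\Psi(z)\cap F_{SS}\neq\emptyset$.*

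*Proof* If $\Psi(z)$ misses $F_{SS}$, a vector exposing $\Psi(z)$ satisfies Eq. 3 with $X=F_{SS}$.

Conversely, let $u$ satisfy Eq. 3 with $X=F_{SS}$. The convex set $\{(\langle u,x-z\rangle,r): (x,r)\in\operatorname{epi}f\}$ misses the open cone $\{(p,r):p>0,\ r<0\}$. Separation gives $\mu,\lambda\ge0$, not both zero, with

$$\mu\langle u,x-z\rangle\le\lambda f(x)\quad\text{for all }x\in\Omega.$$

Since $\partial f(z)=\emptyset$, we must have $\lambda=0$, and so $u\in N_\Omega(z)$. Then $\langle u,\cdot-z\rangle$ vanishes on $\Psi(z)$ and is negative on $F_{SS}$. □

**Lemma 2.3** *Let $\sigma\in\Theta_\Omega$ and $\partial f(z)\ne\emptyset$. Then there are indices $t_k$ such that $\ell_{t_k}(z)\to f(z)$ and the functions $\ell_{t_k}$ have a common Lipschitz constant on $\operatorname{aff}\Omega$.*

*Proof* Take $v\in\partial f(z)$ and $x_0\in\operatorname{rint}\Omega$, and put $L:=1-\langle v,x_0-z\rangle$. For $s=1/k$, $k\ge2$, choose $t_k$ with

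$$(1-s)\ell_{t_k}(z)+s\ell_{t_k}(x_0)\ge f((1-s)z+sx_0)-s\ge f(z)-sL.$$

Since $\ell_{t_k}\le f$ at $z$ and at $x_0$, we get $\ell_{t_k}(x_0)\ge f(z)-L$ and $\ell_{t_k}(z)\to f(z)$. The function $f$ is bounded above on a neighbourhood of $x_0$ in $\operatorname{aff}\Omega$. Together with the lower bound at $x_0$, this bounds the slopes of the $\ell_{t_k}$ on $\operatorname{aff}\Omega$. □

## 3 Generic Equalities

Throughout this section, $\Omega\subset\mathbb R^n$ is a domain. We use two kinds of perturbations. The first one tightens finitely many inequalities, a familiar device for bounded coefficients (cf. [6]).

**Proposition 3.1** (Generic attainment) *Let $A$ be an affine subspace which meets $\Omega$. For a generic $\sigma\in\Theta_\Omega$, the supremum defining $f$ is attained at every point of $A$ where the restriction $f|_A$ has a subgradient.*

*Proof* For $L\in\mathbb N$, call $z\in A\cap\Omega$ an *$L$-point* of $\sigma$ if $\|z\|\le L$ and $z$ minimizes $f+L\|\cdot-z\|$ on $A$. Every point where $f|_A$ has a subgradient is an $L$-point for some $L$. So it suffices to show, for fixed $L$, that attainment at all $L$-points holds on a dense open set.

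Let $\sigma\in\Theta_\Omega$ and $\varepsilon\in\,]0,1]$, and define

$$g(x):=\inf_{y\in A}\{f(y)+(L+1)\|y-x\|\},\qquad x\in A.$$

Then $g\le f$, and $g$ is either finite and continuous or identically $-\infty$. By compactness, there is a non-empty finite set $J\subset T$ with $\max_{t\in J}\ell_t>g-\varepsilon/2$ on $\{x\in A:\|x\|\le L\}$. Let $\sigma'$ be obtained by lowering $b_t$ by $\varepsilon$ for $t\in J$, and let $d(\tilde\sigma,\sigma')\le\varepsilon/(4L+4)$.

Suppose that $z$ is an $L$-point of $\tilde\sigma$ with $\tilde f(z)>\max_{t\in J}\tilde\ell_t(z)$. By lower semicontinuity, the convex function $h:=\sup_{t\notin J}\tilde\ell_t$ coincides with $\tilde f$ near $z$. So $z$ is a local, hence global, minimizer of $h+L\|\cdot-z\|$ on $A$. Since $h(y)\le f(y)+\varepsilon/4+\|y-z\|$ for all $y$, it follows that $\tilde f(z)\le g(z)+\varepsilon/4$. However,

$$\tilde f(z)\ge\max_{t\in J}\ell_t(z)+3\varepsilon/4>g(z)+\varepsilon/4.$$

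This contradiction shows that the supremum is attained in $J$ at every $L$-point of $\tilde\sigma$. □

Taking $A=\operatorname{aff}\Phi$, we see that generically the supremum is attained throughout the relative interior of any given face $\Phi$.

The second kind of perturbation moves every right-hand side, and it is effective on the following sets.

**Definition 3.2** A set $Q\subset\mathbb R^n$ is *linearly porous* if there is $N\in\mathbb N$ such that, for every affine function $g:\mathbb R^n\to\mathbb R$, at least one of the intervals $]j-1,j[$, $j=1,\dots,N$, misses $g(Q)$. A countable union of such sets is *countably linearly porous*.

For $Q\subset\mathbb R$, this is the usual uniform notion of a *porous* set (see [10]): for some $\delta>0$, every bounded open interval contains an open subinterval of relative length $\delta$ which misses $Q$. In $\mathbb R^n$, it means that the projections of $Q$ onto all lines are porous with a common constant. Singletons are linearly porous, and so are subsets and closures of linearly porous sets.

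**Proposition 3.3** *The following statements hold:*

(i) *Given a non-empty set $S\subset\Omega$, for a generic $\sigma\in\Theta_\Omega$ the condition $S\cap F\ne\emptyset$ implies $S\cap F_{SS}\neq\emptyset$.*

(ii) *Given a countably linearly porous set $Q$, a generic $\sigma\in\Theta_\Omega$ satisfies $Q\cap F_S\subset F_{SS}$.*

*Proof* (i) For large $k\in\mathbb N$, the number $m_k(\sigma):=\inf\{f(x):x\in S,\ \|x\|\le k\}$ is finite and continuous in $\sigma$. Adding a constant to all the $b_t$ subtracts it from $m_k$. Hence the sets $\{m_k\ne0\}$ are open and dense, and the implication holds on their intersection.

(ii) We may assume that $Q$ is bounded and linearly porous, with constant $N$. Let $\sigma\in\Theta_\Omega$ and $\eta>0$. For each $t$, choose $j_t\in\{1,\dots,N\}$ such that $\ell_t(Q)$ misses $](j_t-1)\eta,j_t\eta[$, and raise $b_t$ by $(j_t-\frac12)\eta$. The new system $\sigma'$ satisfies $d(\sigma,\sigma')\le N\eta$, and $|\ell'_t|\ge\eta/2$ on $Q$ for all $t$.

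Every $\tilde\sigma$ close enough to $\sigma'$ satisfies $|\tilde\ell_t|\ge\eta/4$ on $Q$ for all $t$, and therefore $Q\cap\tilde F_S\subset\tilde F_{SS}$. □

**Theorem 3.4** (Sufficient conditions for generic equality) *The following statements hold:*

(i) *If $\Omega$ is covered by the relative interiors of countably many faces together with a countably linearly porous set, then $F_{SS}=F_S$ is generic in $\Theta_\Omega$.*

(ii) *If $\Omega$ has countably many exposed faces, then $\operatorname{eco}F_{SS}=F_S$ is generic in $\Theta_\Omega$.*

(iii) *If all but countably many faces of $\Omega$ are exposed points, then $F_{SS}=\operatorname{eco}F_{SS}$ is generic in $\Theta_\Omega$.*

*Proof* (i) By Proposition 3.1 and Eq. 4, generically $F_S\setminus F_{SS}$ misses the relative interiors of the given faces. By Proposition 3.3 (ii), it generically misses the rest of $\Omega$ too.

(ii) Let $\sigma$ satisfy the conclusion of Proposition 3.1 for $A=\mathbb R^n$, and that of Proposition 3.3 (i) for every exposed face. If $z\in F_S\setminus F_{SS}$, then $f(z)=0$ and $\partial f(z)=\emptyset$, by Eq. 4. The face $\Psi(z)$ meets $F$, so it meets $F_{SS}$. Lemma 2.2 gives $z\in\operatorname{eco}F_{SS}$.

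(iii) By Proposition 3.1 and Eq. 4, for a generic system every $z\in F_S\setminus F_{SS}$ is an exposed point of $\Omega$. Then $z\notin\operatorname{eco}F_{SS}$ by Eq. 3, and the claim follows from Eq. 2. □

*Remark 3.5* The density arguments above change only the right-hand sides. Thus Theorem 3.4 remains true when the vectors $a_t$ are kept fixed.

*Example 3.6* If the vectors $a_t$ are bounded, then $\Omega(\sigma)$ is $\mathbb R^n$ or empty. So $F_{SS}=F_S$ is generic among such systems in every dimension. The systems in [9, Examples 2.2 and 2.4] have domains $[-1,1]\times\mathbb R$ and $\mathbb R\times\mathbb R_+$. Hence their strict inclusions disappear under suitable arbitrarily small changes of the right-hand sides.

## 4 Stable Strict Inclusions

We now arrange countably many inequalities in a tree. After any small perturbation, some branches will lead to points where the slacks are positive and tend to zero.

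**Proposition 4.1** *Let $(K_k)$ be an exhaustion of a domain $\Omega$, let $\emptyset\ne X\subset K_1$ and $C\ge0$, and let $\mathcal L_1,\mathcal L_2,\dots$ be families of affine functions. Assume that, for all $k\in\mathbb N$, $x\in X$ and $r>0$, some $\ell\in\mathcal L_k$ satisfies:*

(a) *$\ell\le-2$ on $(\operatorname{cl}X)\setminus B(x,r)$;*

(b) *$\ell(y)\le C(1+\|y\|)$ for all $y\in K_k\setminus B(x,r)$;*

(c) *every number in $[-1,1]$ is within $r$ of some element of $\ell(X)$.*

*Then there is $\sigma\in\Theta_\Omega$ such that each $\ell_t$ either belongs to some $\mathcal L_k$ or is at most $-2$ on $K_1$, and every $\sigma'$ in a neighbourhood of $\sigma$ has the following properties:*

(i) *$|\ell'_t-\ell_t|\le1/2$ on $K_1$ for all $t\in T$.*

(ii) *There are uncountably many $z\in\operatorname{cl}X$ such that $z\in F'_S\setminus F'_{SS}$, $\partial f'(z)=\emptyset$, and $\ell'_{t_k}(z)\to0$ for some indices $t_k$ with $\ell_{t_k}\in\mathcal L_k$.*

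*Proof* **The tree.** A node of level $k$ will be a ball $B=B(x,r)$ with $x\in X$ and $r\le1/(30k)$. Start with one node of level $1$.

Given a node $B=B(x,r)$ of level $k$, choose $\ell_B\in\mathcal L_k$ satisfying (a)–(c). By (c), there is a finite set $S\subset X$ such that $\ell_B(S)\subset[-1-r,1+r]$ and every number in $[-1,1]$ is within $2r$ of $\ell_B(S)$. By (a), $S\subset B$.

The children of $B$ are nodes of level $k+1$ centred at the points of $S$. We take them so small that their closures are pairwise disjoint and contained in $B$, and that $\ell_B$ oscillates by at most $r$ on each of them. Then $\ell_B\le2$ on every child, and

$$\text{for each }\tau\in[-1,1],\text{ there is a child of }B\text{ on which }|\ell_B-\tau|\le3r.\tag{5}$$

Each level consists of finitely many pairwise disjoint balls.

**The system.** Choose a countably infinite subset of $T$ with infinite complement. Use it to index the inequalities $\ell_B\le0$, each exactly once. Use the other indices to list, possibly with repetitions, the functions given by Lemma 2.1. This defines $\sigma$, and $\Omega(\sigma)\subset\Omega$.

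Let $y\in K_m$, and consider the nodes $B$ of level at least $m$. If $y\notin B$, then $\ell_B(y)\le C(1+\|y\|)$ by (b). If $y$ lies in a child of $B$, then $\ell_B(y)\le2$. At most one node falls in neither case, and only finitely many nodes have level below $m$. Hence $f(y)<+\infty$, and $\sigma\in\Theta_\Omega$.

**The perturbations.** Let $d(\sigma,\sigma')\le1/(2+2\max_{y\in K_1}\|y\|)$, so that (i) holds. Fix a node $B=B(x,r)$ and put $e:=\ell'_B-\ell_B$. Then $|e(x)|\le1/2$, and $|e-e(x)|\le r$ on $B$. The numbers $-e(x)-5r$ and $-e(x)-14r$ belong to $[-1,1]$. Applying Eq. 5 to them, we find two children on which, respectively,

$$-9r\le\ell'_B\le-r\qquad\text{and}\qquad-18r\le\ell'_B\le-10r.$$

These children are distinct. Choosing one of the two at each step gives uncountably many branches $B_1\supset B_2\supset\cdots$. Each branch shrinks to a point $z\in\operatorname{cl}X$, and different branches give different points.

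Along such a branch, $\ell'_{B_k}(z)<0$ and $\ell'_{B_k}(z)\to0$. No other node contains $z$. So (a), (i) and Lemma 2.1 show that all the other functions of $\sigma'$ are at most $-3/2$ at $z$. Thus $z\in F'_S\setminus F'_{SS}$.

Finally, any sequence of functions of $\sigma'$ whose values at $z$ tend to $0$ eventually consists of functions $\ell'_{B_k}$ with $k\to\infty$. By Eq. 5 with $\tau=\pm1$, the values of $\ell_{B_k}$ at two points of $X\cap B_k$ differ by at least $1$. Hence the Lipschitz constant of $\ell'_{B_k}$ on $\operatorname{aff}\Omega$ is at least $15k-1$. Lemma 2.3 gives $\partial f'(z)=\emptyset$. □

The next lemma supplies the required functions when $X$ is a suitable arc.

**Lemma 4.2** *Let $K\subset\Omega$ be compact and convex, let $x\in K$, and let $Y\subset K\setminus\Phi(x)$ be compact. Then there is an affine function $\ell$ with $\ell(x)>1$, $\ell\le2$ on $K$ and $\ell\le-2$ on $Y$.*

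*Proof* The set

$$\operatorname{conv}\big[(K\times\{2\})\cup(Y\times\{-2\})\big]+\big(\{0_n\}\times\mathbb R_+\big)$$

is the epigraph of a proper lower semicontinuous convex function $h$. A convex combination of points of $\Omega$ which equals $x$ gives positive weight only to points of $\Phi(x)$. Hence $h(x)=2$. Take an affine minorant $\ell$ of $h$ with $\ell(x)>1$. □

We shall use the following facts on semialgebraic sets (see [1, Chapters 2, 3 and 6]):

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- An infinite semialgebraic set contains a compact semialgebraic arc, and a semialgebraic map on such an arc is continuous outside a finite set.
- A semialgebraic family of non-empty sets has a semialgebraic selection, and a semialgebraic equivalence relation has a semialgebraic set of representatives.

**Theorem 4.3** (Generic equalities for semialgebraic domains) *Let $\Omega\subset\mathbb R^n$ be a non-empty convex semialgebraic set. The following statements hold in $\Theta_\Omega$:*

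(i) *$F_{SS}=F_S$ is generic if and only if $\Omega$ has finitely many faces.*

(ii) *$\operatorname{eco}F_{SS}=F_S$ is generic if and only if $\Omega$ has finitely many exposed faces.*

(iii) *$F_{SS}=\operatorname{eco}F_{SS}$ is generic if and only if all but finitely many faces of $\Omega$ are exposed points.*

*In each case, if the condition on $\Omega$ is violated, the equality fails on a non-empty open subset of $\Theta_\Omega$.*

*Proof* Sufficiency follows from Theorem 3.4. A set with infinitely many faces violates the condition in (ii) or the one in (iii). So, by Eq. 2, it remains to construct the open sets for (ii) and (iii). Let $Z$ be the semialgebraic set

$$\{x\in\Omega:\Phi(x)=\Psi(x)\}\ \text{ in case (ii)},\qquad\{x\in\Omega:\Psi(x)\ne\{x\}\}\ \text{ in case (iii)}.$$

By assumption, $Z$ is the union of the relative interiors of infinitely many faces.

**Step 1: an arc across the faces.** The relation $\Phi(x)=\Phi(y)$ on $Z$ has an infinite semialgebraic set of representatives. Hence the faces in question are uncountably many.

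Call an affine map $\pi=(\pi_1,\dots,\pi_j):\mathbb R^n\to\mathbb R^j$, $0\le j\le n$, *adapted* to a face $\Phi$ if it is injective on $\Phi$ and $[-1,1]^j\subset\pi(\Phi)$. In that case $\pi$ is injective on $\operatorname{aff}\Phi$, and its only zero in $\Phi$ lies in $\operatorname{rint}\Phi$. Every face has an adapted map with rational coefficients: select coordinates which parametrize $\operatorname{aff}\Phi$, translate by a suitable rational vector, and multiply by a large integer.

One such map $\pi$ is therefore adapted to infinitely many of our faces. Put $A:=\pi^{-1}(0)$. The semialgebraic set $\{x\in Z\cap A:\pi\text{ is adapted to }\Phi(x)\}$ is infinite, so it contains a compact semialgebraic arc $X$. We have

$$\Phi(x)\cap A=\{x\}\quad\text{for all }x\in X.\tag{6}$$

Below, $X$ may be replaced by a subarc.

**Step 2: the families $\mathcal L_k$.** Let $W_0\subset(\Omega\cap A)\setminus X$ be compact, possibly empty. Let $(K_k)$ be an exhaustion with $X\cup W_0\subset K_1$. Let $(\lambda_k)$ be a sequence taken from a finite set of affine functions which vanish on $A$. Define

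$$\mathcal L_k:=\{\ell+\lambda_k:\ \ell\text{ is affine},\ \ell\le2\text{ on }K_k,\ \ell\le-2\text{ on }W_0\}.$$

We check the hypotheses of Proposition 4.1. It is enough to consider $r$ so small that $X\not\subset B(x,r)$. By Eq. 6, Lemma 4.2 applies with $K=K_k$ and $Y=W_0\cup(X\setminus B(x,r))$. For the resulting $\ell$, the function $\ell+\lambda_k$ satisfies (a), and it satisfies (b) with a constant depending only on the finite set of functions $\lambda_k$. As $X$ is connected, $\ell(X)\supset[-1,1]$, which gives (c).

In the next two steps we specify $W_0$, $K_1$ and $(\lambda_k)$. Then $\sigma'$, $z\in X$ and $(t_k)$ are as in the conclusion of Proposition 4.1.

**Step 3: case (ii).** For $x\in X$, let $v_i^\pm(x)$ be the point of $\Phi(x)$ whose image under $\pi$ is $\pm e_i$, where $e_i$ is the $i$-th unit vector. After shrinking $X$, these semialgebraic maps are continuous. Let $K_1$ contain $X$ and their images, and put $W_0:=\emptyset$. Let $\lambda_k$ run cyclically through the functions $\pm3j\pi_i$, $i=1,\dots,j$, with $\lambda_k:=0$ if $j=0$.

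The affine function $g_k:=\ell'_{t_k}-\lambda_k$ is at most $5/2$ on $K_1$, and $g_k(z)\to0$. Since $z$ is the midpoint of $v_i^+(z)$ and $v_i^-(z)$, we have $|g_k(v_i^+(z))-g_k(z)|\le3$ for large $k$. Every $y\in\Phi(z)$ satisfies $y-z=\sum_i\pi_i(y)(v_i^+(z)-z)$. Therefore, for large $k$,

$$\ell'_{t_k}(y)\ge g_k(z)-3j\|\pi(y)\|_\infty+\lambda_k(y).$$

For infinitely many $k$ the last two terms cancel, and so $f'(y)\ge0$. Thus $\Psi(z)=\Phi(z)$ misses $F'_{SS}$. By Lemma 2.2, $z\in F'_S\setminus\operatorname{eco}F'_{SS}$.

**Step 4: case (iii).** Choose a semialgebraic selection $w(x)\in\Psi(x)\setminus\{x\}$ on $X$. After shrinking $X$, the map $w$ is continuous and $W:=w(X)$ is disjoint from $X$.

If $W\subset A$, put $W_0:=W$ and $\lambda_k:=0$. Otherwise, some affine function $\lambda$ vanishes on $A$ and is smaller than $-4$ at a point of $W$. In that case, shrink $X$ so that $\lambda\le-4$ on $W$, and put $W_0:=\emptyset$ and $\lambda_k:=\lambda$.

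Let $K_1\supset X\cup W$. In both situations, every function of $\sigma$ is at most $-2$ on $W$, so $W\subset F'_{SS}$. Hence $w(z)\in\Psi(z)\cap F'_{SS}$. By Lemma 2.2, $z\in(\operatorname{eco}F'_{SS})\setminus F'_{SS}$. □

Only the domain is assumed to be semialgebraic here, while the systems in $\Theta_\Omega$ are arbitrary. If $\Omega$ is also closed, the condition in (i) says that it is a polyhedron [7, Theorem 19.1].

*Example 4.4* The two inclusions in Eq. 2 behave independently in $\mathbb R^3$. Both are generically equalities for a polyhedral domain. For the closed unit ball, only the first one is. For

$$\Omega=\{x:x_3>0\}\cup\{x:x_3=0,\ x_1^2+x_2^2\le1\},$$

which has two exposed faces and infinitely many non-exposed extreme points, only the second one is. For the cylinder $\{x:x_1^2+x_2^2\le1\}$, neither is.

*Remark 4.5* The systems in the open sets constructed above remain consistent when all the $b_t$ are lowered by a small constant. Hence they all have strong Slater points.

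## 5 Application to Systems in the Plane

We now remove the semialgebraicity assumption for $n=2$. Let $\Omega\subset\mathbb R^2$ be convex with non-empty interior. Call $x\in\operatorname{bd}\Omega$ *regular* if $\operatorname{cl}\Omega$ has a unique supporting line at $x$, and this line meets $\operatorname{cl}\Omega$ only at $x$. A regular point which belongs to $\Omega$ is an exposed point of $\Omega$.

The boundary has countably many corners and contains countably many maximal non-degenerate intervals. Each of these intervals contains at most three faces of $\Omega$. Consequently,

$$\text{all but countably many faces of }\Omega\text{ are regular points.}\tag{7}$$

A convex set of dimension at most one has at most three faces.

The following lemma replaces the connectedness argument of Theorem 4.3.

**Lemma 5.1** *Let $x$ be a regular point, and let $X\subset\operatorname{bd}\Omega$ be such that no set $X\cap B(x,s)$, $s>0$, is linearly porous. Then, for each $r>0$, there is an affine function $\ell$ such that $\ell\le-2$ on $(\operatorname{cl}\Omega)\setminus B(x,r)$ and every number in $[-1,1]$ is within $r$ of some element of $\ell(X)$.*

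*Proof* Choose orthonormal coordinates with $x=0$ and $y_2>0$ for all $y\in(\operatorname{cl}\Omega)\setminus\{0\}$. There is $\theta\in\,]0,1]$ such that

$$y_2\ge\theta|y_1|+\theta\quad\text{for all }y\in(\operatorname{cl}\Omega)\setminus B(0,r).\tag{8}$$

Indeed, compactness gives this for $\|y\|=r$, and the general case follows by considering $ry/\|y\|\in\operatorname{cl}\Omega$.

Fix an integer $N\ge\max\{8,5/r\}$. Near $0$, the boundary is the graph of a convex function whose derivative at $0$ vanishes. So there is $s\in\,]0,\theta/10]$ with

$$|p_2-q_2|\le\frac{\theta}{4N}|p_1-q_1|\quad\text{for all }p,q\in(\operatorname{bd}\Omega)\cap B(0,s).\tag{9}$$

By hypothesis, there are an affine function $g(y)=\alpha y_1-\beta y_2+c$ and points $p^1,\dots,p^N\in X\cap B(0,s)$ with $j-1<g(p^j)<j$. Replacing $g$ by $N-g$ and reversing the order of the points if necessary, we may assume $\beta\ge0$. Put

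$$M:=\max\{\beta,|\alpha|/\theta\},\qquad h(y):=g(y)-(M-\beta)(y_2-p^1_2).$$

We claim that $|h(p^j)-j|\le3/2$ for all $j$. This is clear if $M=\beta$. Otherwise, both $\beta$ and $M-\beta$ are at most $|\alpha|/\theta$. Then Eq. 9 gives

$$N>|g(p^j)-g(p^1)|\ge\tfrac12|\alpha|\,|p^j_1-p^1_1|,$$

and therefore

$$|h(p^j)-g(p^j)|\le\frac{|\alpha|\,|p^j_1-p^1_1|}{4N}\le\frac12.$$

This proves the claim.

The gradient $(\alpha,-M)$ of $h$ has norm at most $2M$. Hence $N/2\le h(p^N)-h(p^1)\le4Ms$, and $h(0)\le5/2+2Ms\le N/2+2Ms$. By Eq. 8, every $y\in(\operatorname{cl}\Omega)\setminus B(0,r)$ satisfies

$$h(y)\le h(0)+M(\theta|y_1|-y_2)\le N/2+2Ms-M\theta\le N/2-8Ms\le-N/2.$$

Moreover, every number in $[0,N]$ is within $5/2$ of some $h(p^j)$. Thus $\ell:=2h/N-1$ has both required properties. □

**Theorem 5.2** (Generic equalities for planar domains) *Let $\Omega\subset\mathbb R^2$ be any domain. Then $F_{SS}=\operatorname{eco}F_{SS}$ is generic in $\Theta_\Omega$. Moreover, the following statements are equivalent:*

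(i) *$F_{SS}=F_S$ is generic in $\Theta_\Omega$.*

(ii) *$\operatorname{eco}F_{SS}=F_S$ holds on a dense subset of $\Theta_\Omega$.*

(iii) *The set of extreme points of $\Omega$ is countably linearly porous.*

*Proof* If $\Omega$ has empty interior, it has finitely many faces, and all the statements hold by Theorem 3.4. Assume that its interior is non-empty. The first assertion and the implication (iii) ⇒ (i) follow from Eq. 7 and Theorem 3.4. The implication (i) ⇒ (ii) follows from Eq. 2.

(ii) ⇒ (iii) Suppose that (iii) fails, and take an exhaustion $(K_k)$ of $\Omega$. By Eq. 7, for some $m$ the set $E$ of regular points in $K_m$ is not countably linearly porous. Dropping the first terms of the exhaustion, we may assume $m=1$.

Remove from $E$ every open ball with rational centre and radius whose intersection with $E$ is countably linearly porous. The removed part of $E$ is countably linearly porous. Hence the remainder $X$ is non-empty, and no set $X\cap B(x,s)$ with $x\in X$ and $s>0$ is linearly porous.

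By Lemma 5.1, Proposition 4.1 applies with $C=0$ and with each $\mathcal L_k$ equal to the family of all affine functions. So, for every $\sigma'$ in a non-empty open subset of $\Theta_\Omega$, the set $F'_S\setminus F'_{SS}$ contains uncountably many points of $\operatorname{cl}X$.

The relative interior of an interval contained in $\operatorname{bd}\Omega$ is open in $\operatorname{bd}\Omega$ and misses $X$, so it misses $\operatorname{cl}X$. Therefore all but countably many points of $\operatorname{cl}X$ are regular. It follows that some $z\in F'_S\setminus F'_{SS}$ is an exposed point of $\Omega$. By Eq. 3, $z\notin\operatorname{eco}F'_{SS}$, and (ii) fails. □

The next example shows that neither the cardinality nor the Hausdorff dimension of the set of extreme points decides the question.

*Example 5.3* Let $P\subset\mathbb R$ be a countable union of compact sets, and put

$$\widehat P:=\{(s,s^2):s\in P\},\qquad\Omega_P:=\{x\in\mathbb R^2:x_2>x_1^2\}\cup\widehat P.$$

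By Lemma 2.1, $\Omega_P$ is a domain, and its set of extreme points is $\widehat P$. We claim that $F_{SS}=F_S$ is generic in $\Theta_{\Omega_P}$ if and only if $P$ is a countable union of porous sets.

By Theorem 5.2, it suffices to see that a set $R\subset\mathbb R$ is porous exactly when $\widehat R$ is linearly porous. One implication follows by projecting onto the first coordinate. For the other, let $R$ be porous with constant $\delta$. Up to an affine change of its values, a non-constant affine function restricts on the parabola to $s$ or to $(s-s_0)^2$. So only the sets $\{(s-s_0)^2:s\in R\}$ need attention.

The set $\{|s-s_0|:s\in R\}$ is contained in $(R-s_0)\cup(s_0-R)$, so it is porous with constant $\delta^2$. If a bounded open interval has non-positive midpoint, its left half contains no squares. Otherwise, the derivative of the square root varies by a factor of at most $\sqrt2$ on its last quarter. Hence $\{(s-s_0)^2:s\in R\}$ is porous with constant $\delta^2/6$, and the claim follows.

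In particular, the equality is generic when $P$ is the middle-thirds Cantor set, although $\Omega_P$ has uncountably many exposed faces.

Now construct another Cantor set $P$ as follows. At stage $k$, divide each interval into $k+1$ equal parts, and keep a short closed interval in the middle of each part. If these intervals are short enough, $P$ has Hausdorff dimension zero. No non-empty relatively open subset of $P$ is porous. Since closures of porous sets are porous, Baire's theorem shows that $P$ is not a countable union of porous sets. For this domain, $\operatorname{eco}F_{SS}\ne F_S$ on a non-empty open set of systems.

We can now answer the question of the introduction for the whole space $\Theta$.

**Theorem 5.4** (Dimension thresholds) *Let $T$ be infinite. The following statements hold in $\Theta$:*

(i) *If $n=1$, then $F_{SS}=F_S$ is generic. If $n\ge2$, then $\operatorname{eco}F_{SS}\ne F_S$, and hence $F_{SS}\ne F_S$, on a non-empty open set.*

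(ii) *If $n\le2$, then $F_{SS}$ is generically evenly convex. If $n\ge3$, then $F_{SS}$ fails to be evenly convex on a non-empty open set.*

*Proof* The generic statements hold in each $\Theta_\Omega$, by Theorem 3.4 (i) for $n=1$ and by Theorem 5.2 for $n=2$. For the remaining statements, apply Theorem 4.3 (ii) to the closed unit ball of $\mathbb R^n$, $n\ge2$, and Theorem 4.3 (iii) to the cylinder $\{x\in\mathbb R^n:x_1^2+x_2^2\le1\}$, $n\ge3$. □

For $n\ge3$ and domains which are not semialgebraic, Theorem 3.4 and Proposition 4.1 give sufficient conditions in both directions. We do not have an exact criterion in that generality.
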